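# SHARP ASYMPTOTICS OF THE ℓ^τ SPARSENESS NUMBERS OF GAUSSIAN GABOR FRAMES AS τ → 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_\tau(\mathbf D)$ be the largest $m$ such that $\ell^\tau$ minimization recovers every $m$-term expansion from a dictionary $\mathbf D$. Gribonval and Nielsen proved that $m_1\le m_\tau\le m_0$. We determine how far these bounds can be improved, as $\tau\to0$, for Gabor frames of $L^2(\mathbb R)$ with Gaussian window and a separated set of time-frequency points. For every such frame, $\tau m_\tau$ converges to an explicit constant, which is expressed through Bessel functions and depends only on the upper Beurling density. The proof combines an isoperimetric inequality for the kernel of the frame with a matching construction. For the same frames we also estimate the sparseness number of every admissible sparseness measure, up to constants depending on the frame. It is finite exactly when the measure satisfies a Dini condition.

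Sparse representation, sparseness measure, localized frame, Gabor frame, Fock space, non-convex optimization.

## 1. Introduction

A signal has many representations $y=\mathbf Dx$ in a redundant dictionary, and one can select among them by minimizing
$$\|x\|_f:=\sum_k f(|x_k|).$$
Following Gribonval and Nielsen [5], we take $f$ in the class $\mathcal M$ of **sparseness measures**. These are the nonzero, non-decreasing functions on $[0,\infty)$ with $f(0)=0$ and $f(t)/t$ non-increasing. The **sparseness number** $m_f(\mathbf D)$ is the supremum of the integers $m$ such that every representation with at most $m$ terms is the unique minimizer. When $f(t)=t^\tau$, $0\le\tau\le1$, we write $\|x\|_\tau$ and $m_\tau(\mathbf D)$. No root is taken in $\|x\|_\tau$.

The main theorem of [5] gives
$$m_1(\mathbf D)\le m_f(\mathbf D)\le m_0(\mathbf D). \tag{1}$$
For several unions of bases considered there, the two ends of (1) have the same order of magnitude. The situation is very different for the basic example of a localized frame, the **Gaussian Gabor frame** $\mathbf D=\{g_\lambda\}_{\lambda\in\Lambda}$, where
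$$g_\lambda(t):=2^{1/4}e^{-\pi(t-p)^2}e^{-2\pi i\xi t},\qquad \lambda=p+i\xi\in\Lambda\subset\mathbb C .$$
Here $m_1$ is finite, while $m_0=\infty$ because finitely many Gaussian atoms are always linearly independent [9]. This leaves two questions:

1/ how fast does $m_\tau(\mathbf D)$ grow as $\tau\to0$, and which features of $\Lambda$ matter?

2/ for which measures $f$ is every finite expansion recovered?

Throughout the paper $\Lambda$ is **separated**, that is, $\inf_{\lambda\ne\lambda'}|\lambda-\lambda'|>0$. Writing $B(v,L)$ for the disc of center $v$ and radius $L$, its Beurling densities are
$$D^-(\Lambda):=\liminf_{L\to\infty}\inf_v\frac{\sharp(\Lambda\cap B(v,L))}{\pi L^2},\qquad D^+(\Lambda):=\limsup_{L\to\infty}\sup_v\frac{\sharp(\Lambda\cap B(v,L))}{\pi L^2}.$$
By theorems of Lyubarskii, Seip and Wallstén [10, 12, 13], $\mathbf D$ is a frame if and only if $D^-(\Lambda)>1$, which we always assume.

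The benefit of small exponents has been studied mostly in finite dimension. There are sufficient conditions of restricted isometry type [2, 3], bounds on the number of measurements which are sharp up to constants [2, 4], and threshold estimates for random matrices [15]. For Gabor frames, Gröchenig [7] showed that large finite sections are very close to being linearly dependent. To our knowledge, the asymptotic value of $m_\tau$ has not been determined for any Gaussian Gabor frame. Our main result gives it for every separated one. We denote by $K_0,K_1$ the modified Bessel functions of the second kind.

**Theorem 1.** *Let $\Lambda$ be separated with $D^-(\Lambda)>1$, and put $\rho:=D^+(\Lambda)$. Let $s$ be the unique positive solution of*
$$K_1(s)=(\rho-1)\,s\,K_0(s), \tag{2}$$
*and let*
$$\beta:=e^{-(\rho-1)s^2}\Big(1-\frac{(\rho-1)^2s^2}{\rho}\Big).$$
*Then $0<\beta<1$ and*
$$\lim_{\tau\to0}\tau\, m_\tau(\mathbf D)=\gamma(\rho):=\frac{2\rho}{\rho-1}\log\frac{2}{1+\beta}. \tag{3}$$

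For the square lattice of density $2$, the coherence estimate of [5] guarantees only $m_\tau\ge1$, whereas (3) gives $m_\tau\sim\gamma(2)/\tau$ with $\gamma(2)\approx2.70$. In general,
$$\gamma(\rho)\sim\frac{2\log2}{\rho-1}\quad(\rho\to1),\qquad \gamma(\rho)\sim\frac4{\log\rho}\quad(\rho\to\infty). \tag{4}$$

The vectors of the kernel which attain (3) have an unexpected shape. A Gaussian profile carried by all the atoms would lead to (3) with $\beta=0$, which is never the right value and does not tend to zero as $\rho\to\infty$. Our vectors use almost all atoms in a central disc. Outside it, their support thins out towards the critical density $1$.

The second question has a more elementary answer. For $f\in\mathcal M$ put
$$I_f:=\inf_{t>0}\frac1{f(t)}\int_0^t f(r)\,\frac{dr}{r}\in[1,\infty].$$

**Theorem 2.** *Let $\Lambda$ be separated with $D^-(\Lambda)>1$. There are constants $c,C>0$, depending only on $\Lambda$, such that*
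$$c\,I_f\le m_f(\mathbf D)+1\le C\,I_f\qquad\text{for all } f\in\mathcal M.$$
*In particular, $m_f(\mathbf D)=\infty$ if and only if $\int_0^1f(r)\,dr/r=\infty$.*

Thus the continuous measure $f(t)=1/\log(e+1/t)$ recovers every finite expansion. Since $I_f=1/\tau$ for $f(t)=t^\tau$, Theorem 2 already gives the order of $m_\tau$. The difficulty in Theorem 1 lies in the existence and the value of the limit.

In Section 2 we describe the kernel of $\mathbf D$ in the Fock space and prove Theorem 2. In Section 3 we introduce the extremal profile and reduce Theorem 1 to a limit formula for the growth function of [5]. The upper estimate in that formula is proved in Section 4, and the matching vectors are constructed in Section 5.

## 2. The kernel of a Gaussian Gabor frame

Sparseness numbers are determined by the kernel of the dictionary. We first recall how, and then derive two simple estimates on the decay of its elements.

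### 2.1. Growth functions

Let $\mathrm{Ker}_f(\mathbf D):=\{z:\|z\|_f<\infty,\ \mathbf Dz=0\}$. It is contained in $\mathrm{Ker}_1(\mathbf D)$ by [5, Lemma 1]. With $|z|^\star$ the decreasing rearrangement of $|z|$, the **growth functions** are
$$\theta_f(m,z):=\frac{\sum_{k\le m}f(|z|_k^\star)}{\|z\|_f},\qquad \Theta_f(m,\mathbf D):=\sup_{z\in\mathrm{Ker}_f(\mathbf D)\setminus\{0\}}\theta_f(m,z).$$
By [5, Lemma 4],
$$m\le m_f(\mathbf D)\iff \theta_f(m,z)<\tfrac12\ \text{ for all } z\in \mathrm{Ker}_f(\mathbf D)\setminus\{0\}. \tag{5}$$

### 2.2. The Fock space

Let $\mathcal F_b$ be the Hilbert space of entire functions with $\|F\|^2=\frac b\pi\int|F(w)|^2e^{-b|w|^2}dw<\infty$. The Bargmann transform $y\mapsto F$ is unitary from $L^2(\mathbb R)$ onto $\mathcal F_\pi$. Moreover, $\langle y,g_\lambda\rangle$ equals $F(\lambda)e^{-\pi|\lambda|^2/2}$ up to a unimodular factor depending only on $\lambda$ [6, Section 3.4]. Only the moduli of the coefficients matter in (5). We may therefore identify $\mathrm{Ker}_1(\mathbf D)$ with the set of $z\in\ell^1(\Lambda)$ such that
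$$\sum_\lambda z_\lambda F(\lambda)e^{-\pi|\lambda|^2/2}=0\qquad\text{for all }F\in\mathcal F_\pi. \tag{6}$$
Translating $\Lambda$ changes $\mathbf D$ only by a unitary map and unimodular factors. We do this freely, and it does not affect any of our constants.

Dual windows with Gaussian decay are known for lattices, see [8]. We need the following version for general $\Lambda$.

**Lemma 1.** *There are $C,\epsilon>0$ and continuous functions $h_\lambda$ with $|h_\lambda(w)|\le Ce^{-\epsilon|w-\lambda|^2}$ such that, for all $F\in\mathcal F_\pi$ and $w\in\mathbb C$,*
$$F(w)e^{-\pi|w|^2/2}=\sum_\lambda h_\lambda(w)F(\lambda)e^{-\pi|\lambda|^2/2}. \tag{7}$$

*Proof.* Choose $\epsilon>0$ with $b:=\pi+2\epsilon<\pi D^-(\Lambda)$. By the frame theorem [13], after a dilation, the normalized reproducing kernels of $\mathcal F_b$ at the points of $\Lambda$ form a frame. Expanding the normalized kernel at $w$ with the canonical frame coefficients gives
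$$H(w)e^{-b|w|^2/2}=\sum_\lambda d_\lambda(w)H(\lambda)e^{-b|\lambda|^2/2},\qquad H\in\mathcal F_b,$$
where the $d_\lambda$ are continuous and uniformly bounded. Apply this to $H(v)=F(v)e^{2\epsilon\bar wv}$. We obtain (7) with $h_\lambda(w)=d_\lambda(w)e^{\epsilon(2\bar w\lambda-|\lambda|^2-|w|^2)}$. □

**Lemma 2.** *There are $c_1,c_2,C>0$, depending only on $\Lambda$, with the following properties.*

1. *Every $z\in\mathrm{Ker}_1(\mathbf D)$ satisfies $|z|^\star_{k+1}\ge e^{-c_1k}|z|^\star_1$ for all $k\ge0$.*
2. *Some $z\in\mathrm{Ker}_1(\mathbf D)$ satisfies $|z|_1^\star=1$ and $|z|^\star_k\le Ce^{-c_2k}$ for all $k$.*

*Proof.* Let $k\geq1$, let $\lambda_1,\dots,\lambda_k$ carry the $k$ largest coefficients in decreasing order, and translate so that $\lambda_1=0$. Separation gives $\sum_{j=2}^k|\lambda_j|^{-1}\le C\sqrt k$. Hence $F(w):=\prod_{j=2}^k(1-w/\lambda_j)$ satisfies
$$|F(w)|\le e^{C\sqrt k|w|}\le e^{C'k+\pi|w|^2/4}.$$
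By (6), $|z|_1^\star\le|z|^\star_{k+1}e^{C'k}\sum_\lambda e^{-\pi|\lambda|^2/4}$, which proves the first claim.

For the second, fix $\lambda_0\in\Lambda$ and apply Lemma 1 to $\Lambda\setminus\{\lambda_0\}$ at $w=\lambda_0$. This gives a nonzero solution of (6) with $|z_\lambda|\le Ce^{-\epsilon|\lambda-\lambda_0|^2}$. A disc of radius $L$ contains $O(1+L^2)$ points of $\Lambda$, so $|z|^\star$ decays geometrically. □

### 2.3. General sparseness measures

*Proof of Theorem 2.* Let $0\neq z\in\mathrm{Ker}_1(\mathbf D)$ and $t=|z|_1^\star$. By Lemma 2,
$$\|z\|_f\ge\sum_{k\ge0}f(te^{-c_1k})\ge\frac1{c_1}\int_0^tf(r)\frac{dr}r\ge\frac{I_f\,f(t)}{c_1}.$$
If $I_f=\infty$, then $\mathrm{Ker}_f(\mathbf D)=\{0\}$ and $m_f(\mathbf D)=\infty$. Otherwise $\Theta_f(m,\mathbf D)\le c_1m/I_f$, and (5) gives the lower estimate.

For the upper estimate, choose $t$ with $\int_0^tf(r)\,dr/r\le2I_ff(t)$ and put $j:=\lceil2I_f/c_2\rceil$. Let $z':=te^{c_1j}z$, where $z$ is given by the second part of Lemma 2. By the first part, the $j$ largest entries of $z'$ have modulus at least $t$. Let $m\ge j$ be the least integer with $Ce^{c_1j-c_2m}\le1$. Then
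$$\sum_{k>m}f(|z'|^\star_k)\le\sum_{k\ge1}f(te^{-c_2k})\le\frac{2I_ff(t)}{c_2}\le jf(t).$$
So $z'\in\mathrm{Ker}_f(\mathbf D)$ and $\theta_f(m,z')\ge1/2$. Since $I_f\ge1$, it follows that $m_f(\mathbf D)+1\le m\le C'I_f$. □

## 3. The limiting growth function

We now introduce two functions of an area variable $a$. The first describes the extremal vectors, and the second will certify that they cannot be improved.

### 3.1. The extremal profile

Put $q:=K_1/K_0=-K_0'/K_0$. The formula $K_0(t)=\int_0^\infty e^{-t\cosh r}dr$ shows that $q>1$. It also shows that $K_0$ is strictly log-convex, so $q'<0$. Together with $K_1'(t)=-K_0(t)-K_1(t)/t$, this gives
$$q'(t)=q(t)^2-\frac{q(t)}t-1<0. \tag{8}$$
Thus $q(t)/t$ decreases from $\infty$ to $0$. For each $\rho>1$, equation (2) therefore has a unique solution $s$, which depends continuously on $\rho$. Set
$$\kappa:=\frac{\rho-1}2,\qquad a_*:=2s^2 .$$
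By (2) and (8),
$$2\kappa^2a_*=q(s)^2<\rho,\qquad\text{and hence}\qquad \beta=e^{-\kappa a_*}\Big(1-\frac{2\kappa^2a_*}\rho\Big)\in(0,1). \tag{9}$$
Define
$$\delta(a):=\begin{cases}2\kappa a,&0\le a\le a_*,\\ \sqrt{2a}\;q\big(\sqrt{a/2}\big),&a\ge a_*,\end{cases}\qquad E(a):=\begin{cases}\rho a+\dfrac\rho\kappa\big(1-\beta e^{\kappa a}\big),&0\le a\le a_*,\\ a+2\delta(a),&a\ge a_*.\end{cases}$$
Both functions are continuous at $a_*$, by (2) and (9). For $a>a_*$, equation (8) yields
$$1+2\delta'(a)=q\big(\sqrt{a/2}\big)^2=\frac{\delta(a)^2}{2a}\in(1,\rho). \tag{10}$$

**Lemma 3.** *The function $E$ is $C^1$, with $0<E'\le\rho$. For all $a>0$ and $b\ge1/\kappa$,*
$$a+\frac{2a}b\ge E(a)-bE'(a). \tag{11}$$

*Proof.* On $[0,a_*]$ the derivative $E'=\rho(1-\beta e^{\kappa a})$ decreases to $2\kappa^2a_*=q(s)^2$. On $(a_*,\infty)$ it is given by (10). This proves the first assertion.

For $a\ge a_*$, inequality (11) reads $2a/b+b\delta^2/(2a)\ge2\delta$, which holds by the arithmetic-geometric mean inequality. For $a\le a_*$ and $b\ge1/\kappa$, the function $b\mapsto a+2a/b+bE'(a)$ has derivative at least $-2\kappa^2a+2\kappa^2a_*\ge0$. Its value at $b=1/\kappa$ is $\rho a+E'(a)/\kappa=E(a)$. □

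### 3.2. The limit formula

Theorem 1 is a consequence of the following more precise statement.

**Theorem 3.** *Under the assumptions of Theorem 1, for $0<\mu<\rho a_*$,*
$$\lim_{\tau\to0}\Theta_\tau(\lfloor\mu/\tau\rfloor,\mathbf D)=G(\mu):=\frac{1-e^{-\kappa\mu/\rho}}{1-\beta}. \tag{12}$$
*Moreover,*
$$\lim_{\tau\to0}\frac{\Theta_\tau(1,\mathbf D)}\tau=\frac1{E(0)}=\frac\kappa{\rho(1-\beta)}. \tag{13}$$

Sections 4 and 5 contain the proof. We first draw the consequences.

*Proof of Theorem 1.* The function $G$ is strictly increasing, and $G(\gamma(\rho))=1/2$. With $x:=\kappa a_*$, the inequality $G(\rho a_*)>1/2$ is equivalent to $e^x>1+(\rho-1)x/\rho$, which is true. Hence $\gamma(\rho)<\rho a_*$.

By (12) and (5), for all small $\tau$ we have $m_\tau\ge\lfloor\mu/\tau\rfloor$ if $\mu<\gamma(\rho)$, and $m_\tau<\lfloor\mu/\tau\rfloor$ if $\gamma(\rho)<\mu<\rho a_*$. □

**Remark 1.** To obtain (4), note that $x=sq(s)$ and $\beta=e^{-x}(1-(\rho-1)x/\rho)$. If $\rho\to1$, then $s\to\infty$ and $\beta\to0$. If $\rho\to\infty$, then $s\to0$, $K_0(s)\sim\log(1/s)$ and $K_1(s)\sim1/s$. Since $\rho-1=x/s^2$, we get $x\sim2/\log\rho$ and $1-\beta\sim2x$.

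**Remark 2.** Lemma 6 of [5] guarantees recovery when $m<1/(2\Theta_\tau(1,\mathbf D))$. By (3) and (13), the asymptotic loss in this estimate is
$$\lim_{\tau\to0}2\,\Theta_\tau(1,\mathbf D)\,m_\tau(\mathbf D)=\frac2{1-\beta}\log\frac2{1+\beta}\in(1,\,2\log2).$$
The loss tends to $2\log2$ as $\rho\to1$ and to $1$ as $\rho\to\infty$.

## 4. Upper estimates for the growth function

To each element of the kernel we attach a meromorphic function, its Cauchy transform. Related functions are used in the study of Gabor series, see [1]. We then apply the isoperimetric inequality to level sets, a method which goes back to Talenti [14] and which Nicola and Tilli [11] used in the Fock space. In our setting the flux through a level curve is not controlled by the enclosed area alone. It is also controlled by the number of large coefficients, and we need both constraints.

### 4.1. Level sets

**Lemma 4.** *Let $\rho_0>D^+(\Lambda)$ and $\kappa_0:=(\rho_0-1)/2$. There is a constant $C=C(\Lambda,\rho_0)$ with the following property. Let $0\ne z\in\mathrm{Ker}_\tau(\mathbf D)$, $0<\tau\le1$, and put*
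$$n(y):=\sharp\{\lambda:|z_\lambda|>e^{-y}\}.$$
*Then there are a measurable function $P\ge0$ and a non-decreasing function $a\ge0$ on $\mathbb R$ such that $a$ vanishes near $-\infty$, tends to $\infty$ at $+\infty$, and satisfies $\int a(y)e^{-\tau y}dy<\infty$. For almost every $y$ with $a(y)>0$,*
$$a+2a/a'\le n(y+C)+CP, \tag{14}$$
$$n(y-C)\le\rho_0a+CP, \tag{15}$$
$$(\kappa_0+C/\sqrt a)\,a'\ge1, \tag{16}$$
$$P\le C\big(\sqrt{aa'}+a'\big). \tag{17}$$
*Where $a(y)=0$, we have $P(y)=0$ and $n(y-C)=0$.*

*Proof.* **Step 1: the potential.** Put
$$R(w):=\sum_\lambda\frac{z_\lambda e^{-\pi|\lambda|^2/2}}{w-\lambda},\qquad U(w):=\log|R(w)|+\frac\pi2|w|^2 .$$
The function $R$ is meromorphic, with simple poles exactly on the support of $z$. For $w\notin\Lambda$, apply (6) to $F(v)=(e^{\pi\bar wv}-e^{\pi|w|^2})/(w-v)$. This gives
$$e^{U(w)}\le\sum_\lambda|z_\lambda|\frac{e^{-\pi|w-\lambda|^2/2}}{|w-\lambda|}.$$
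Hence $e^U$ and $e^{\tau U}$ are integrable on $\mathbb C$.

Fix $r>0$ such that the discs $B_\lambda:=B(\lambda,3r)$ are disjoint. Fix also a smooth radial probability density $\phi$ supported in $B(0,r)$, and let $V:=U*\phi$. Then $V$ is smooth. By Jensen's inequality, $e^V\le e^U*\phi$ tends to $0$ at infinity, and $e^{\tau V}$ is integrable.

Let $a(y)$ be the area of the bounded set $\Omega=\Omega_y:=\{V>-y\}$. Then $\tau\int a(y)e^{-\tau y}dy=\int e^{\tau V}<\infty$.

**Step 2: isoperimetry and flux.** By Sard's theorem we may assume that $-y$ is a regular value of $V$. Let $P(y)$ be the length of $\partial\Omega$, and put $J:=\frac1{2\pi}\int_{\partial\Omega}|\nabla V|$. The coarea formula gives $a'(y)=\int_{\partial\Omega}|\nabla V|^{-1}$. By the isoperimetric and Cauchy–Schwarz inequalities,
$$4\pi a\le P^2\le2\pi Ja'. \tag{18}$$
The measure $\Delta U/2\pi$ is area, plus unit masses at the zeros of $R$, minus unit masses at its poles. With $\omega(v):=\int_\Omega\phi(w-v)\,dw\in[0,1]$, Green's formula for $V$ on $\Omega$ therefore reads
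$$a+J=\sum_{\text{poles }\lambda}\omega(\lambda)-\sum_{\text{zeros }\zeta}\omega(\zeta). \tag{19}$$

**Step 3: the density constraint.** Choose $L$ such that every disc of radius $L$ contains at most $\rho_0\pi L^2$ points of $\Lambda$. The function $p:=\sum_\lambda\phi(\cdot-\lambda)$ is bounded, and its mean on any such disc is at most $\rho_0$. Since $\Omega\setminus(\Omega+v)$ has area at most $|v|P$, we have $\int_\Omega p\le\int_{\Omega+v}p+C|v|P$. Averaging over $v\in B(0,L)$ gives
$$\sum_{\lambda\in\Lambda}\omega(\lambda)\le\rho_0a+CP. \tag{20}$$
By (19), $J\le2\kappa_0a+CP$. Inserting this in (18), we get
$$\frac1{a'}\le\frac{2\pi J}{P^2}\le\kappa_0+\frac C{\sqrt a},\qquad P^2\le C(a+P)a'.$$
These inequalities imply (16) and (17).

**Step 4: counting coefficients.** Let $\lambda$ be a pole, and let $P_\lambda$ be the length of $\partial\Omega\cap B_\lambda$. Then $\sum_\lambda P_\lambda\le P$. Write
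$$U(\lambda+v)=\log|vR(\lambda+v)|-\log|v|+\frac\pi2|\lambda+v|^2 .$$
The first term is subharmonic for $|v|<2r$ and equals $\log|z_\lambda|-\pi|\lambda|^2/2$ at $v=0$. It is harmonic there if $R$ has no zero in $B(\lambda,2r)$.

The mean of $V$ on a circle $|w-\lambda|=t<r$ is the mean of $U(\lambda+\cdot)$ against a radial probability density on $B(0,2r)$, bounded by $\|\phi\|_\infty$. This mean is thus always at least $\log|z_\lambda|-C_0$, for a constant $C_0$. If $R$ has no zero in $B(\lambda,2r)$, it is also at most $\log|z_\lambda|+C_0$.

A circle which meets both $\Omega$ and its complement meets $\partial\Omega$. The radii $t<r$ of such circles form a set of measure at most $P_\lambda$, so these circles cover an area at most $2\pi rP_\lambda$. We obtain three estimates.

* If $|z_\lambda|>e^{-y+C_0}$, every circle meets $\Omega$. Hence $\omega(\lambda)\ge1-CP_\lambda$.
* If $|z_\lambda|\le e^{-y-C_0}$ and $R$ has no zero in $B(\lambda,2r)$, every circle meets the complement of $\Omega$. Hence $\omega(\lambda)\le CP_\lambda$.
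* If $R$ has a zero $\zeta\in B(\lambda,2r)$, the relative isoperimetric inequality in $B_\lambda$ gives
$$\omega(\lambda)-\omega(\zeta)\le\|\phi\|_\infty\min\big(|B_\lambda\cap\Omega|,\,|B_\lambda\setminus\Omega|\big)\le CP_\lambda .$$

The first estimate and (20) give (15). The same argument shows that $n(y-C_0)=0$ when $\Omega$ is empty.

In the third estimate, distinct poles use distinct zeros. Every pole not covered by the last two estimates is counted by $n(y+C_0)$. So (19) gives $a+J\le n(y+C_0)+CP$. Since $J\ge2a/a'$ by (18), this proves (14). □

### 4.2. The upper estimates in Theorem 3

The quantities $a_*$, $G(\mu)$ and $E(0)$ depend continuously on $\rho$. It is therefore enough to prove the upper estimates when they are defined with an arbitrary $\rho>D^+(\Lambda)$. Fix such a $\rho$, a number $\rho_0\in(D^+(\Lambda),\rho)$, and $\alpha\in(0,a_*)$. Put $\mu:=\rho\alpha$. All constants and $o(1)$ terms below are independent of $z$, and $\tau$ is small.

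Let $0\ne z\in\mathrm{Ker}_\tau(\mathbf D)$. Multiplying $z$ by a constant translates the functions in Lemma 4. We may thus assume that
$$a(y)<\alpha/\tau\quad(y<0),\qquad a(y)\ge\alpha/\tau\quad(y>0).$$
With $d\nu:=\tau e^{-\tau y}dy$, we have
$$\|z\|_\tau=\int n\,d\nu,\qquad\sum_{k\le m}(|z|_k^\star)^\tau=\int\min(n,m)\,d\nu. \tag{21}$$

**The error terms.** Put $\mathcal A:=\int a\,d\nu<\infty$. Since $a$ is non-decreasing, $\int a'\,d\nu\le\tau\mathcal A$. By (17) and Cauchy–Schwarz, $\int P\,d\nu\le C\sqrt\tau\mathcal A$. Integrating (14) gives $\mathcal A\le e^{C\tau}\|z\|_\tau+C\sqrt\tau\mathcal A$, so $\mathcal A\le2\|z\|_\tau$.

Let $\varepsilon(y):=n(y+C)-n(y-C)+CP(y)\geq0$, and interpret $2a/a'$ as $0$ where $a=0$. Then (14) and (15) give
$$a+\frac{2a}{a'}-\varepsilon\le n\le\rho a+\varepsilon\quad\text{a.e.},\qquad\int\varepsilon\,d\nu\le\eta\|z\|_\tau, \tag{22}$$
where $\eta=O(\sqrt\tau)$. Set
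$$X:=\tau\int_{y<0}n\,d\nu,\qquad Y:=\tau\int_{y>0}n\,d\nu,\qquad T:=X+Y=\tau\|z\|_\tau.$$

**The large coefficients.** By (16), the non-decreasing function $\kappa_0a+2C\sqrt a$ has derivative at least $1$ almost everywhere on $\{a>0\}$. Integrating from $y<0$ to $0$ and using $\kappa_0<\kappa$, we obtain
$$\tau a(y)\le\big(\alpha+C\sqrt\tau-\tau|y|/\kappa\big)_+ . \tag{23}$$
By (22) it follows that
$$X\le X_0+o(1)+\eta T,\qquad X_0:=\rho\int_0^{\kappa\alpha}\Big(\alpha-\frac t\kappa\Big)e^tdt=\frac\rho\kappa\big(e^{\kappa\alpha}-1\big)-\mu. \tag{24}$$

**The small coefficients.** For $t>0$ let $\tilde a(t):=\tau a(t/\tau)\ge\alpha$. By (16), almost everywhere,
$$\tilde a'\ge\big(\kappa_0+C\sqrt{\tau/\alpha}\big)^{-1}\ge1/\kappa .$$
The function $W:=E\circ\tilde a$ is non-decreasing. Also $We^{-t}$ is integrable, because $E'\le\rho$ and $\mathcal A<\infty$. Lemma 3 gives
$$\int_0^\infty\Big(\tilde a+\frac{2\tilde a}{\tilde a'}\Big)e^{-t}dt\ge\int_0^\infty(W-W')e^{-t}dt\ge W(0+)\ge E(\alpha).$$
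The middle inequality follows from $W(t)\ge W(0+)+\int_0^tW'$ and Fubini's theorem. By (22),
$$Y\ge E(\alpha)-\eta T. \tag{25}$$

**End of the proof.** Let $m=\lfloor\mu/\tau\rfloor$. Since $\nu((0,\infty))=1$, formula (21) gives $\theta_\tau(m,z)\le(X+\mu)/T$. Using first (24), and then (25) with $X=T-Y$, we get
$$\theta_\tau(m,z)\le\eta+\min\Big(\frac{X_0+\mu+o(1)}T,\ 1-\frac{E(\alpha)-\mu}T\Big).$$
Here $E(\alpha)>\mu$. Put
$$T_0:=X_0+E(\alpha)=\frac\rho\kappa(1-\beta)e^{\kappa\alpha}.$$
Use the first term of the minimum if $T\ge T_0$, and the second if $T<T_0$. In both cases,
$$\theta_\tau(m,z)\le\frac{X_0+\mu}{T_0}+o(1)=G(\mu)+o(1).$$
This is the upper estimate in (12).

Finally, (23) and the last assertion of Lemma 4 give $(|z|_1^\star)^\tau\le e^{\kappa\alpha}+o(1)$. By (25), $(1+\eta)T\ge E(\alpha)$. Hence
$$\limsup_{\tau\to0}\frac{\Theta_\tau(1,\mathbf D)}\tau\le\frac{e^{\kappa\alpha}}{E(\alpha)}.$$
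Letting $\alpha\to0$ gives the upper estimate in (13). □

## 5. Construction of extremal vectors

We return to $\rho=D^+(\Lambda)$ and prove the lower estimates in Theorem 3. We take the coefficients of a divided difference on a suitable finite subset of $\Lambda$. They almost satisfy (6), and Lemma 1 corrects the error.

### 5.1. Choice of the support

Fix $A>a_*$, and let $\mathbb B$ be the closed disc of area $A$ centered at $0$. Define
$$\sigma(v):=1+\delta'(\pi|v|^2),\qquad u(a):=-\int_0^a\frac{\delta(t)}{2t}\,dt .$$
By (10), $1\le\sigma\le\rho$ almost everywhere. We record three properties of this profile.

First, $\sigma$ gives mass $a+\delta(a)$ to the centered disc of area $a$. The derivative of its logarithmic potential with respect to $a=\pi|v|^2$ is therefore $(a+\delta(a))/(2a)$. So, for a constant $c_0$,
$$\frac\pi2|v|^2-\int_{\mathbb B}\log|v-v'|\,\sigma(v')\,dv'=u(\pi|v|^2)+c_0,\qquad v\in\mathbb B. \tag{26}$$

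Second, $u(a)=-\kappa a$ on $[0,a_*]$, while (10) gives $(\delta e^u)'=-(1+\delta')e^u$ on $(a_*,\infty)$. Hence
$$\int_0^A(1+\delta')e^u\,da\le\frac\rho\kappa\big(1-e^{-\kappa a_*}\big)+2\kappa a_*e^{-\kappa a_*}=E(0). \tag{27}$$

Third, $\delta(a)\ge\sqrt{2a}$ for $a\ge a_*$, so
$$u(A)\le\sqrt{2a_*}-\sqrt{2A}. \tag{28}$$

**Lemma 5.** *After a translation of $\Lambda$ depending on $\tau$, there are sets $S_\tau\subset\Lambda\cap\tau^{-1/2}\mathbb B$ with the following property. The measures which put mass $\tau$ at each point of $\sqrt\tau S_\tau$ converge weakly to $\sigma(v)\,dv$ on $\mathbb B$ as $\tau\to0$.*

*Proof.* For every $L$, some disc of radius $L$ contains at least $\rho\pi L^2$ points of $\Lambda$. Otherwise the largest such count, an integer, would be smaller than $\rho\pi L^2$, and averaging over the centers would give $D^+(\Lambda)<\rho$. We can therefore translate $\Lambda$ so that $\tau^{-1/2}\mathbb B$ contains at least $\rho A/\tau$ of its points.

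Put mass $\tau$ at each point of $\sqrt\tau\Lambda\cap\mathbb B$. By the definition of $D^+$, every weak limit of these measures is at most $\rho\,dv$. Its total mass is at least $\rho A$, so it equals $\rho\,dv$ on $\mathbb B$.

Now cut $\mathbb B$ into cells $Q$ by a square grid. In each cell keep the proportion $\int_Q\sigma/(\rho|Q|)\le1$ of the points, rounding down. Letting the mesh tend to zero sufficiently slowly gives $S_\tau$. □

### 5.2. The lower estimates in Theorem 3

Define
$$R(w):=e^{-c_0/\tau}\prod_{\lambda\in S_\tau}\frac1{\sqrt\tau\,(w-\lambda)}.$$
Put $x_\lambda:=e^{\pi|\lambda|^2/2}\operatorname{Res}_\lambda R$ for $\lambda\in S_\tau$, and $x_\lambda:=0$ otherwise. Let $\Gamma$ be the circle $|w|=\sqrt{A/(\pi\tau)}+1$. We claim that, uniformly in $\lambda\in S_\tau$ and $w\in\Gamma$,
$$\tau\log|x_\lambda|=u(\pi\tau|\lambda|^2)+o(1),\qquad\tau\log\big(|R(w)|e^{\pi|w|^2/2}\big)=u(A)+o(1). \tag{29}$$

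By (26), it suffices to compare $\tau\sum_{\lambda\in S_\tau\setminus\{w\}}\log|\sqrt\tau(w-\lambda)|$ with the potential of $\sigma$ at $\sqrt\tau w$, for $w\in S_\tau\cup\Gamma$. If $\log|\cdot|$ is replaced by $\log\max(|\cdot|,\eta)$ for a fixed $\eta>0$, the difference tends to zero uniformly, by Lemma 5 and equicontinuity. By separation, at most $Ct^2$ points of $S_\tau\setminus\{w\}$ lie within distance $t$ of $w$, for every $t>0$. The replacement thus changes the sum by at most
$$\tau\int_0^{\eta/\sqrt\tau}Ct\,dt\le C\eta^2 .$$
It changes the integral by $O(\eta^2)$ as well. Letting $\eta\to0$ proves (29).

By the residue theorem and (7), for every $F\in\mathcal F_\pi$,
$$\sum_\lambda x_\lambda F(\lambda)e^{-\pi|\lambda|^2/2}=\frac1{2\pi i}\oint_\Gamma FR\,dw=\sum_\lambda x'_\lambda F(\lambda)e^{-\pi|\lambda|^2/2},$$
where
$$x'_\lambda:=\frac1{2\pi i}\oint_\Gamma R(w)e^{\pi|w|^2/2}h_\lambda(w)\,dw .$$
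Thus $z:=x-x'$ satisfies (6). The length of $\Gamma$ raised to the power $\tau$ tends to $1$, so (29) and Lemma 1 give
$$|x'_\lambda|^\tau\le\big(e^{u(A)}+o(1)\big)\,e^{-\epsilon\tau\operatorname{dist}(\lambda,\Gamma)^2}. \tag{30}$$
Summing over the separated set $\Lambda$, we find that $z\in\mathrm{Ker}_\tau(\mathbf D)$ and
$$\limsup_{\tau\to0}\tau\|x'\|_\tau\le\varepsilon_A:=C(1+\sqrt A)\,e^{u(A)},$$
with $C$ independent of $A$. By (28), $\varepsilon_A\to0$ as $A\to\infty$. Lemma 5, (27), (29) and the subadditivity of $t^\tau$ now give
$$\limsup_{\tau\to0}\tau\|z\|_\tau\le E(0)+\varepsilon_A. \tag{31}$$

Let $0<\rho\alpha<\mu<\rho a_*$, and consider the points $\lambda\in S_\tau$ with $\pi\tau|\lambda|^2\le\alpha$. Their number is $(\rho\alpha+o(1))/\tau$, which is at most $\lfloor\mu/\tau\rfloor$ for small $\tau$. Over these points,
$$\tau\sum|x_\lambda|^\tau\longrightarrow\rho\int_0^\alpha e^{-\kappa a}da=\frac\rho\kappa\big(1-e^{-\kappa\alpha}\big).$$
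For large $A$ it follows that $z\ne0$ and
$$\liminf_{\tau\to0}\Theta_\tau(\lfloor\mu/\tau\rfloor,\mathbf D)\ge\frac{\frac\rho\kappa(1-e^{-\kappa\alpha})-\varepsilon_A}{E(0)+\varepsilon_A}.$$
Letting $A\to\infty$ and $\alpha\to\mu/\rho$ gives the lower estimate in (12).

Similarly, $\max_\lambda|x_\lambda|^\tau\to1$ by Lemma 5 and (29). So (30) and (31) give
$$\liminf_{\tau\to0}\frac{\Theta_\tau(1,\mathbf D)}\tau\ge\frac{1-e^{u(A)}}{E(0)+\varepsilon_A}.$$
Letting $A\to\infty$ gives the lower estimate in (13). This completes the proof of Theorem 3. □

## 6. Conclusion

For separated Gaussian Gabor frames in $L^2(\mathbb R)$, we have shown that $m_\tau(\mathbf D)\sim\gamma(D^+(\Lambda))/\tau$ as $\tau\to0$. By [5, Proposition 4], the lower estimate carries over to every measure $g(t^\tau)$ with $g\in\mathcal M$. For an arbitrary $f\in\mathcal M$, the position of $m_f(\mathbf D)$ between the two ends of (1) is determined up to constants by a Dini integral.

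The limit in Theorem 1 is taken for a fixed set $\Lambda$. We give no rate of convergence, and we do not determine the exact value of $m_\tau(\mathbf D)$ at a fixed exponent. The proof uses the Fock space in an essential way, so the corresponding question for other windows is not settled here.

## References

[1] Y. Belov. Uniqueness of Gabor series. *Appl. Comput. Harmon. Anal.*, 39:545–551, 2015.

[2] R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. *Inverse Problems*, 24:035020, 2008.

[3] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26:395–407, 2009.

[4] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 26:629–640, 2010.

[5] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.*, 22:335–355, 2007. Statements are numbered as in the author version, HAL inria-00544779.

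[6] K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, Boston, 2001.

[7] K. Gröchenig. Linear independence of time-frequency shifts? *Monatsh. Math.*, 177:67–77, 2015.

[8] K. Gröchenig and Y. Lyubarskii. Gabor (super)frames with Hermite functions. *Math. Ann.*, 345:267–286, 2009.

[9] C. Heil, J. Ramanathan, and P. Topiwala. Linear independence of time-frequency translates. *Proc. Amer. Math. Soc.*, 124:2787–2795, 1996.

[10] Y. Lyubarskii. Frames in the Bargmann space of entire functions. In *Entire and Subharmonic Functions*, Adv. Soviet Math. 11, pages 167–180. Amer. Math. Soc., 1992.

[11] F. Nicola and P. Tilli. The Faber–Krahn inequality for the short-time Fourier transform. *Invent. Math.*, 230:1–30, 2022.

[12] K. Seip. Density theorems for sampling and interpolation in the Bargmann–Fock space I. *J. Reine Angew. Math.*, 429:91–106, 1992.

[13] K. Seip and R. Wallstén. Density theorems for sampling and interpolation in the Bargmann–Fock space II. *J. Reine Angew. Math.*, 429:107–113, 1992.

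[14] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 3:697–718, 1976.

[15] M. Wang, W. Xu, and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. *IEEE Trans. Inform. Theory*, 57:7255–7278, 2011.
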